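\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\core}{\textsc{Core}}
\newcommand{\swift}{\textsc{Swift}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{The Price of Not Waiting: $t$ Crashes Cost Exactly $t(t+1)/2$ Clients\\ in Deterministic, Dimension-Free, Convex Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wait-free decentralized Federated Learning (FL) aims to train a model without a server and without any bound on the delay of slow clients. A natural way to handle such clients is to lower their weight in the objective. We determine how much reweighting is unavoidable for deterministic algorithms. In our setting, $n$ clients with smooth, strongly convex objectives and exact gradients communicate through read/write registers, and up to $t$ of them may crash. They must agree, to accuracy $\eps$, on the minimizer of some weighted objective. With a server, only $t$ clients lose their weight. We prove that without one, algorithms that reach every accuracy in a number of steps independent of the dimension $d$ exist if and only if $n>t(t+1)/2$. The best of them lose exactly $t(t+1)/2$ clients in the worst case. The wait-free case $t=n-1$, with $n\ge3$, is harder still. A client that runs alone must publish enough to determine the direction of its gradient throughout a region around its minimizer, and for small $\eps$ and $d\ge2$ the optimal number of gradient queries is $(\Theta(1)/\eps)^d$. Randomized consensus escapes both lower bounds.
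\end{abstract}

\section{Introduction}

Decentralized Federated Learning (FL) lets clients train a common model on private data with no central host. Its asynchronous variants try to remove a second bottleneck, the slowest client. In \swift{} \cite{swift}, each client averages whatever its neighbors last published and never pauses. The analysis has no delay bound, but it assumes that the active client is drawn at random according to a known \emph{client influence vector}, which also weights the objective. For clients that lag in practice, the authors of \swift{} suggest lowering their influence. They leave protocols for choosing the influence scores to future work.

We ask what any such protocol can achieve when nothing is assumed about the schedule. An arbitrarily slow client cannot be told apart from a crashed one, so we require the algorithm to finish when up to $t$ of the $n$ clients stop. The case $t=n-1$ is wait-freedom in its original sense \cite{herlihy}. The algorithm may reweight the clients as it likes. It only has to make them agree, to any requested accuracy, on the minimizer of some weighted objective. How many clients must lose their influence?

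The obvious answer is $t$, and it is correct if there is a server. For deterministic decentralized algorithms whose cost does not grow with the dimension, the answer is the triangular number $t(t+1)/2$. Such algorithms therefore tolerate only about $\sqrt{2n}$ crashes, however small a share of the data we are willing to keep. Our \textbf{\emph{main contributions}} are the following. They concern deterministic algorithms with exact gradients, on smooth, strongly convex objectives.

\begin{itemize}[leftmargin=1.5em,label=$\rhd$,itemsep=1pt]
\item \textbf{(1)} We give an algorithm, \core{}, that tolerates $t$ crashes when $n>t(t+1)/2$. All but $t(t+1)/2$ clients keep at least their prescribed influence. For fixed $t$, its cost is polynomial in $n$, the condition number and $1/\eps$, and is independent of the dimension (Theorem~\ref{thm:upper}).
\item \textbf{(2)} We prove a matching lower bound for condition number at least $3$ and sufficiently small $\eps$. Unless an algorithm takes a number of steps linear in the dimension, a scheduler can remove almost all influence from any $t(t+1)/2$ clients of its choice. No client has to crash for this to happen. Methods that stay in the span of their gradients cannot avoid it at any cost, once $d\ge2^t$ (Theorem~\ref{thm:lower}).
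\item \textbf{(3)} We show that a wait-free algorithm for three or more clients must disclose local objectives. A client running alone reveals the direction of its gradient throughout a region around its minimizer. For $d\ge2$, small $\eps$ and condition number $3$, the optimal number of queries is $(\Theta(1)/\eps)^d$ (Theorem~\ref{thm:waitfree} and Proposition~\ref{prop:escape}).
\end{itemize}

These results do not contradict the analysis of \swift{}, which assumes random activations. They show that some such ingredient is necessary. Removing every assumption on the schedule has a price, unless the algorithm has a server or coins of its own.

\section{Related Works}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithms & Cost & Clients lost & Source\\
\midrule
With a server or randomized consensus & independent of $d$ & $t$ & Proposition~\ref{prop:escape}(a)\\
Deterministic, objectives disclosed & $(O(L)/\eps)^d$ queries & $t$ & Proposition~\ref{prop:escape}(b)\\
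\textbf{Deterministic, $n>t(t+1)/2$} & independent of $d$ & \textbf{exactly $t(t+1)/2$} & Corollary~\ref{cor:law}\\
\textbf{Deterministic, $n\le t(t+1)/2$} & independent of $d$ & \textbf{no algorithm} & Corollary~\ref{cor:law}\\
\textbf{Deterministic, $t=n-1\ge2$} & $(\Omega(1)/\eps)^d$ queries needed & any number & Theorem~\ref{thm:waitfree}\\
\bottomrule
\end{tabular}
\caption{Tolerating $t$ crashes on $1$-strongly convex, $L$-smooth objectives in dimension $d\ge2$, for $L\ge3$ and sufficiently small accuracy $\eps$.}
\end{table}

\head{Asynchronous Decentralized Learning.}
On heterogeneous data, the analyses in \cite{swift,lian,even} assume randomly sampled active clients, and \cite{zhou} assumes bounded delays. The optimal time complexity of Tyurin and Richt\'arik \cite{tyurin} for heterogeneous data is attained with a pivot worker, and it includes the time of the slowest client. In all of these works the objective is fixed, so a crash is outside the heterogeneous guarantee.

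\head{Crash-Tolerant Optimization.}
The closest work is that of Su and Vaidya \cite{su1,su3}. They introduced the goal of agreeing on the minimizer of some convex combination of local costs. For Byzantine faults, they measure its quality by the number of weights above a threshold, and we borrow this measure. Their algorithms treat scalar models and converge asymptotically. We treat terminating algorithms in arbitrary dimension.

Attiya and Schiller \cite{attiya} give crash-tolerant SGD for clients that share one objective. El-Mhamdi et al.\ \cite{jungle} allow heterogeneous data and Byzantine clients, with a final gradient norm proportional to the heterogeneity. Our lower bounds concern methods without such an error floor. Tseng and Vaidya \cite{tseng} prove an impossibility result for asynchronous optimization of a common cost over the convex hull of the inputs. Our non-convex Proposition~\ref{prop:nonconvex} is in the same spirit.

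\head{Asynchronous Computability.}
We use the impossibility of consensus \cite{flp,loui} and of set agreement \cite{bg,hs,sz}, and a variant of the Borowsky--Gafni simulation \cite{bg,bglr}. Topological conditions are known for approximate agreement on a fixed complex \cite{rybicki}. Our problem differs in one respect: a crashed client takes its gradient oracle with it. The set of points that can be certified as solutions therefore depends on the run. Indeed, the problem is solvable for every $t$ if whole objectives may be published. \core{} uses the ballots of Disk Paxos \cite{paxos} and approximate agreement by averaging \cite{dolev}. Running several elections and needing only one to finish is the idea of simultaneous consensus \cite{simul}.

\head{Oracle Lower Bounds.}
Our hard instance extends the chain functions of Arjevani and Shamir \cite{arjevani} to a tree. We hide its directions by the random construction of Woodworth and Srebro \cite{woodworth}. To our knowledge, the triangular law and the disclosure theorem are new.

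\section{Problem Formulation}

\head{Decentralized FL.}
There are $n\ge2$ clients, and client $i$ holds $f_i:\R^d\to\R$. An \emph{influence vector} is a probability vector $p\in\R^n$, and it defines the objective
\[
f_p(x):=\sum_{i=1}^n p_if_i(x).
\]
We are given a prescribed influence vector $\pi$ with positive entries, such as the uniform one. The algorithm may depart from it. Throughout,
\[
1\le t<n,\qquad \tau:=t(t+1)/2 .
\]

\head{Inter-Client Communication.}
Each client owns a register that only it writes and that everyone can read. Its events alternate between \emph{reads} and \emph{writes}, starting with a read. A read returns the current contents of all registers. Such reads can be implemented from ordinary ones \cite{snap}. Between a read and the next write, the client computes and makes at most one query to its objective. A read and the following write form a \emph{step}.

A client may include its \emph{output} in a write, and it then stops. Stopping loses no generality, since others can copy a published output. A client may also wait: its state determines which register contents \emph{enable} its next read. A pending write is always enabled. A \emph{run} is any finite or infinite sequence of enabled events. The \emph{cost} of an algorithm is the supremum of the number of reads over all instances and runs, so waiting is free.

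This is the mailbox model of \swift{} with a complete graph, immediate delivery and messages of any size. Registers can carry messages, so the impossibility results also apply to sparse graphs and to message passing.

\head{Crashes and Wait-Freedom.}
A run is \emph{fair outside} a set $F$ if no client outside $F$ is, from some point on, always enabled but never active. An algorithm is \emph{$t$-resilient} if, whenever $|F|\le t$ and a run is fair outside $F$, every client outside $F$ outputs. It is \emph{wait-free} if it is $(n-1)$-resilient.

\head{The Learning Goal.}
An algorithm is an \emph{$\eps$-learner} if the following hold in every run.
\begin{itemize}[itemsep=1pt]
\item \emph{Agreement.} Any two outputs are within distance $\eps$.
\item \emph{Stationarity.} Every output $x$ has a \emph{witness}: an influence vector $p$ with $\norm{\nabla f_p(x)}\le\eps$.
\end{itemize}
The algorithm need not know the witness. A \emph{method} is a family of $\eps$-learners, one for each $d$ and each $\eps\in(0,1]$. It is \emph{dimension-free} if, for each $\eps$, its cost is bounded uniformly in $d$. It \emph{loses at most $s$ clients} if there is $\beta>0$, independent of $d$ and $\eps$, such that every output has a witness with at most $s$ entries below $\beta$.

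An algorithm is a \emph{span algorithm} if each query and output is a linear combination of gradients that the client has computed or that have reached it, directly or through other clients. \swift{} started at $0$ is an example.

\section{Crash-Oblivious Reweighting (\core{})}\label{sec:algo}

In this section $n>\tau$, and $L$ is the smoothness constant of Assumption~\ref{as:class}.

\head{A \core{} Overview.}
The algorithm has four parts.

\noindent\textbf{(1)} Run gradient descent on many weighted objectives in parallel.\\
\textbf{(2)} For each guess $c\in\{0,\dots,t\}$ of the number of crashes, try to elect one set of $n-c$ clients that has finished its share of this work.\\
\textbf{(3)} Keep only the clients that belong to every elected set. At most $0+1+\dots+t=\tau$ are dropped.\\
\textbf{(4)} Agree approximately on an influence vector, and look up its minimizer.

No single election is sure to finish, but one of them always does. Registers retain everything published in them. Put
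\[
\delta:=\frac{\eps}{3L+5},\qquad T:=\lceil L\ln(1/\delta)\rceil,\qquad K:=\Big\lceil\frac{t+1}{\delta}\Big\rceil,\qquad R:=\lceil n\ln(2/\delta)\rceil .
\]

\head{Jobs.}
For a nonempty set $C$ of clients, let $\pi^C$ be $\pi$ restricted to $C$ and normalized. There is a \emph{job} for every vector
\[
q=\sum_{l=0}^t\alpha_l\,\pi^{C_l},\qquad C_0\supseteq\dots\supseteq C_t,\quad |C_t|\ge n-\tau,
\]
where $\alpha$ is a probability vector whose entries are multiples of $1/K$. The number of jobs satisfies
\begin{equation}\label{eq:J}
J\le\big((n+1)(t+1)\big)^{\tau}(K+1)^t .
\end{equation}
Job $q$ performs $T$ steps of gradient descent on $f_q$, from $0$, with step-size $1/L$ and projection onto the unit ball. Its last iterate is its \emph{result}. Each iteration requests one gradient from each client in the support of $q$. A request is \emph{pending} if it is unanswered and all gradients for earlier iterations of the job are published. A set $S$ is \emph{finished} if all gradients of all jobs supported in $S$ are published.

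\head{Stamps and Rounds.}
Each client publishes an integer \emph{stamp}, initially $0$. Let $\rho$ be the $(n-t)$-th largest current stamp. \emph{Round $a$} is the period during which $\rho=a$. Let $S_c$ be the set of the $n-c$ clients with the largest stamps, with ties broken by index.

\head{Elections.}
Each election $c$ has its own ballots and votes. An \emph{attempt} by client $i$ consists of three operations, performed in different steps.
\begin{enumerate}[label=(E\arabic*),itemsep=1pt]
\item Publish a \emph{ballot}: an integer $b\equiv i\pmod n$ larger than all visible ballots.
\item If no larger ballot is visible, publish a \emph{vote} $(b,V)$. Here $V$ is the set in the visible vote with the largest ballot, or $S_c$ if no vote is visible.
\item If no larger ballot is visible, publish $V$ as \emph{elected}.
\end{enumerate}
If a larger ballot is visible in (E2) or (E3), the attempt fails and the client's next operation is (E1).

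\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: \core{}, code for client $i$.}

\smallskip
\emph{Stage 1.} Repeat:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Wait until your stamp is at most $\rho$ or an elected set is visible, and read.
\item If an elected set is visible, go to Stage 2.
\item Set your stamp to $\rho+1$. Answer one of your pending requests, if you have any.
\item For each $c=0,\dots,t$: if $i=\min S_c$ and $S_c$ is finished, do your next operation in election $c$.
\item Write.
\end{enumerate}
\emph{Stage 2.}
\begin{enumerate}[itemsep=0pt,topsep=2pt,start=6]
\item Let your \emph{core} $C$ be the intersection of the visible elected sets. Write $\pi^C$ as your level-$0$ vector.
\item For $r=1,\dots,R$: read, and write the mean of the visible level-$(r-1)$ vectors as your level-$r$ vector.
\item With the last write, output the result of a completed job $q$ with $\norm{q-v}_1\le\delta$, where $v$ is your level-$R$ vector.
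\end{enumerate}
\end{minipage}}

\section{Theoretical Analysis}

\head{Main Message.}
\core{} loses $\tau$ clients, and no deterministic dimension-free method loses fewer. When $\tau$ reaches $n$, no such method is left. This covers wait-free learning with three or more clients, for which we prove a much stronger bound. All proofs are in the supplementary material.

\begin{assumption}[Objectives]\label{as:class}
Each $f_i$ is in the class $\mathcal F_L$ of $1$-strongly convex, $L$-smooth functions with $\norm{\nabla f_i(0)}\le1$.
\end{assumption}
\begin{assumption}[Exact local oracle]\label{as:oracle}
Client $i$ learns about $f_i$ only through queries, which return a value and a gradient. Queries and outputs lie in the closed unit ball, which contains the minimizer of every $f_p$.
\end{assumption}
\begin{assumption}[Determinism]\label{as:det}
The algorithm uses no randomness.
\end{assumption}

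We make no assumption on speeds, delays or similarity of the data.

\begin{theorem}[Guarantee of \core{}]\label{thm:upper}
Under Assumptions~\ref{as:class}--\ref{as:det}, let $n>\tau$ and $0<\eps\le1$. Then \core{} is a $t$-resilient $\eps$-learner. In every run there is a set of at least $n-\tau$ clients such that each output has a witness with $p_i\ge\pi_i$ for all $i$ in that set. For fixed $t$, the cost is polynomial in $n$, $L$ and $1/\eps$. It does not depend on $d$.
\end{theorem}

The lower bounds rest on a covering lemma for runs. Fix sets of clients $A_1,\dots,A_m$. A finite run is \emph{phased}, with \emph{label set} $I=\{k_1<\dots<k_r\}\ne\emptyset$, if it splits into consecutive segments labeled $k_1,\dots,k_r$ such that no client of $A_k$ reads in the segment labeled $k$. Segments may be empty.

\begin{lemma}[Phased Runs]\label{lem:phase}
Fix a deterministic $t$-resilient algorithm and an instance. Let $|A_k|\le t-k+1$ for $k=1,\dots,m$. Assign a set $\Gamma(x)\subseteq\{1,\dots,m\}$ to each point $x$. Suppose that $\Gamma(x)\cap I\neq\emptyset$ whenever $x$ is an output of a phased run with label set $I$. Then some phased run has outputs $x^1,\dots,x^m$, not necessarily distinct, with $k\in\Gamma(x^k)$ for every $k$.
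\end{lemma}

\noindent\textbf{Remark.} The sizes $t-k+1$ explain the triangular number. In phase $k$, the scheduler needs $k-1$ of its $t$ crashes in reserve to keep the clients undecided among $k$ outcomes. It can spend the others on freezing a fresh group.

\begin{theorem}[Lower Bound]\label{thm:lower}
Under Assumptions~\ref{as:class}--\ref{as:det}, let $L\ge3$, $0<\beta\le1$ and $\eps\le\theta:=\frac14(\beta/32)^t$. Consider a $t$-resilient $\eps$-learner for which one of the following holds:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item its cost $Q$ satisfies $(2Q+t+3)\ln n<\frac18\theta^2\lfloor d/2^t\rfloor$;
\item it is a span algorithm, of any finite or infinite cost, and $d\ge2^t$.
\end{enumerate}
Then for every set $A$ of at most $\tau$ clients there are an instance and a run in which all clients output, and every witness of every output has $p_i<\beta$ for all $i\in A$.
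\end{theorem}

\begin{corollary}[Triangular Law]\label{cor:law}
Under Assumptions~\ref{as:class}--\ref{as:det} with $L\ge3$, a dimension-free $t$-resilient method exists if and only if $n>t(t+1)/2$. In that case the least number of clients that such a method loses is exactly $t(t+1)/2$.
\end{corollary}

\head{Triangular Law Remarks.}
\textbf{(1)} The corollary follows by letting $d\to\infty$ in Theorem~\ref{thm:lower}(a) and comparing with Theorem~\ref{thm:upper}. If $n\le\tau$, take $A$ to be all clients and $\beta=1/n$. The conclusion of Theorem~\ref{thm:lower} is then impossible.
\textbf{(2)} The scheduler chooses $A$, so it can silence the most influential clients.
\textbf{(3)} Case (b) does not use the restriction to the unit ball. It covers \swift{} with exact gradients and $x^0=0$, combined with any deterministic rule for changing weights, timing out and stopping.

\medskip
We now turn to wait-free algorithms. The \emph{solo transcript} of $f$ is the sequence of writes of client $1$, up to and including its output, when $f_1=f$ and no other client takes a step. It is finite, by wait-freedom.

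\begin{theorem}[Wait-Freedom Forces Disclosure]\label{thm:waitfree}
Under Assumptions~\ref{as:class} and~\ref{as:det}, consider a wait-free $\eps$-learner for $n\ge3$ clients.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Suppose that $f,\tilde f\in\mathcal F_L$ have the same solo transcript. Then for every $y$ with $\norm{y+\nabla f(y)}\le1$,
\[
\min_{0\le\lambda\le1}\norm{\lambda\nabla\tilde f(y)-(1-\lambda)\nabla f(y)}\le(1+L+L^2)\,\eps .
\]
This holds even if each client knows its own objective completely.
\item Under Assumption~\ref{as:oracle}, if $L\ge3$, $d\ge2$ and $\eps<1/7800$, then client $1$ makes at least $(7800\,\eps)^{-d}$ queries in its solo run on $f(x)=\norm x^2$.
\end{enumerate}
\end{theorem}

\head{Disclosure Remarks.}
\textbf{(1)} Part (a) says that the two gradients point in nearly the same direction at every $y$ in the region, except where one of them is small. The transcript thus describes the level sets of $f$ there. Length is not determined, because rescaling an objective only changes the witness.
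\textbf{(2)} Two clients are an exception. For $n=2$ and $t=1$ we have $n>\tau$, so \core{} is wait-free and dimension-free.

\medskip
The last two statements show the role of our hypotheses. Part (b) of the first also matches Theorem~\ref{thm:waitfree}(b) up to the constant in the base, for fixed $L$.

\begin{proposition}[Two Ways to Lose Only $t$ Clients]\label{prop:escape}
Under Assumptions~\ref{as:class} and~\ref{as:oracle}, for every $t<n$ and $0<\eps\le1$, there are $t$-resilient $\eps$-learners whose outputs have witnesses with $p_i\ge\pi_i$ for at least $n-t$ clients:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item one with cost independent of $d$ that uses a single instance of consensus;
\item a deterministic one that makes at most $((9L+15)/\eps)^d$ queries per client.
\end{enumerate}
\end{proposition}

The consensus in (a) can be provided by a reliable server, or by a randomized protocol that terminates with probability one \cite{aspnes}.

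\begin{proposition}[Non-Convex Objectives]\label{prop:nonconvex}
Let $\zeta>0$ and $\eps\le1/8$. Consider objectives on $\R$ that are $1$-smooth and bounded below, with $|f_i'-f_j'|\le\zeta$ everywhere, and allow outputs anywhere in $\R$. No deterministic $1$-resilient $\eps$-learner exists for this class, even if each client knows its own objective completely.
\end{proposition}

\section{Conclusion}

For deterministic, dimension-free learning of smooth, strongly convex objectives, tolerating $t$ crashes without a server costs exactly $t(t+1)/2$ clients. With three or more clients, a deterministic wait-free algorithm has to disclose local objectives. A protocol that selects influence scores for a method like \swift{} must therefore accept these prices, make an assumption on the schedule, or use a server or randomness.

The lower bounds do not apply to randomized algorithms, including those that return a randomly chosen iterate, or to algorithms that never commit to an output. Theorem~\ref{thm:lower} needs an accuracy that is exponentially small in $t$, and its bound for general algorithms is only linear in $d$. We do not know whether a cost polynomial in $d$ is enough to lose fewer than $\tau$ clients when $n$ is much larger than $t$. Finally, \core{} assumes all-to-all registers and its polynomial has a degree that grows with $t$. It identifies the threshold and is not meant for deployment.

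\clearpage
\appendix
\begin{center}\bf\Large Supplementary Material\end{center}

\section{Review of Results from Distributed Computing}\label{app:facts}

We use three published facts about deterministic asynchronous processes that communicate through registers.

\head{Set Agreement \cite{bg,hs,sz}.}
Consider a protocol for processes $1,\dots,m$. Suppose that every process that keeps taking steps decides, and that it decides the index of a process that has already taken a step. Then in some execution all $m$ indices are decided.

\head{Safe Agreement \cite{bg,bglr}.}
One can implement an object with operations \emph{propose} and \emph{poll}. Each operation takes a bounded number of the caller's own steps, and each process proposes at most once. A poll returns $\bot$ or a value proposed earlier, and all polls that return a value return the same one. If some proposal has completed and none is in progress during a poll, that poll returns a value.

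\head{Consensus \cite{flp,loui}.}
Consider a $1$-resilient protocol for at least two processes with binary inputs. Suppose that within each execution all processes decide the same bit. Then that bit is the same in all executions, for all inputs.

\section{Proofs of the Main Theorems}

Write $x^*(p)$ for the minimizer of $f_p$. Under Assumption~\ref{as:class} we have $\norm{x^*(p)}\le1$, and $\norm{\nabla f_i}\le L+1$ on the unit ball. Strong convexity gives
\begin{equation}\label{eq:sens}
\norm{x-x^*(p)}\le\norm{\nabla f_p(x)},\qquad \norm{x^*(p)-x^*(q)}\le(L+1)\norm{p-q}_1 .
\end{equation}
Lemmas~\ref{lem:safe}--\ref{lem:min} are stated in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Resilience and cost.}
By Lemma~\ref{lem:live}, an elected set is published in every run that is fair outside at most $t$ clients, and at most $nN^{t+1}$ reads precede it. From then on all reads are enabled, and each client makes at most $R+1$ more. We check below that line 8 can be executed. The cost is therefore at most $n(N^{t+1}+R+1)$. By \eqref{eq:J}, this is polynomial in $n$, $L$ and $1/\eps$ for fixed $t$.

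\textbf{The cores.}
By Lemma~\ref{lem:safe}, a run has at most one elected set for each $c$, and that set omits $c$ clients. Let $C^*$ be the intersection of all elected sets. Then $|C^*|\ge n-\tau$. The family of visible elected sets only grows. Hence the cores are nested, at most $t+1$ of them are distinct, and each contains $C^*$. Each core is also contained in the first elected set $S^*$ to be published, which is finished by then.

\textbf{The outputs.}
By Lemma~\ref{lem:avg}, a level-$R$ vector has the form $v=\sum_{l=0}^t\alpha_l\pi^{C_l}$, where $C_0\supseteq\dots\supseteq C_t$ are cores, possibly repeated. So $v_i\ge\pi_i$ for all $i\in C^*$. Rounding $\alpha$ to a probability vector with entries in $\frac1K\mathbb Z$ changes it by at most $(t+1)/K\le\delta$ in $\ell_1$. This gives a job within $\delta$ of $v$ that is supported in $S^*$, and is therefore complete. So line 8 can be executed.

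The result $x$ of a job $q$ satisfies $\norm{x-x^*(q)}\le(1-1/L)^T\le\delta$. If $\norm{q-v}_1\le\delta$, then
\[
\norm{\nabla f_v(x)}\le L\delta+(L+1)\delta\le\eps,
\]
so $v$ is a witness. By Lemma~\ref{lem:avg}, the jobs chosen by two clients are within $3\delta$ in $\ell_1$. By \eqref{eq:sens}, their results are within $2\delta+3(L+1)\delta=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instance.}
Split $A$ into disjoint, possibly empty groups $A_1,\dots,A_t$ with $|A_k|\le t-k+1$. A \emph{word} is a nonempty subset $w\subseteq\{1,\dots,t\}$. Its \emph{parent} $w^-$ is $w$ with its largest element removed. Take orthonormal vectors $u_w\in\R^d$, one for each word. Put $a_w(x):=\langle u_w,x\rangle$ and $a_\emptyset(x):=1$, and write $a_k$ for $a_{\{k\}}$. For $i\in A_k$ let
\begin{equation}\label{eq:hard}
f_i(x):=\tfrac12\norm x^2+\tfrac12\sum_{w:\ \max w=k}\big(a_{w^-}(x)-a_w(x)-\theta\big)_+^2 .
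\end{equation}
For $i\notin A$ let $f_i(x):=\frac12\norm x^2$.

For fixed $k$, the affine functions in the sum have mutually orthogonal gradients of squared norm at most $2$. So $f_i$ is $1$-strongly convex and $3$-smooth. Also $\norm{\nabla f_i(0)}\le1$, because only the term $w=\{k\}$ is active at $0$. Hence $f_i\in\mathcal F_L$. Choose the vectors $u_w$ as in Lemma~\ref{lem:hidden}.

\textbf{The labels.}
Let $b:=\beta/8$, so that $4\theta=(b/4)^t$ and $\eps\le\theta\le b/16$. Define
\[
\Gamma(x):=\{k:\ a_k(x)\le b\}.
\]
We verify the hypothesis of Lemma~\ref{lem:phase}, with $m=t$. Let $x$ be an output of a phased run with label set $I$, and suppose that $a_k(x)>b$ for all $k\in I$. Take a witness $p$, and use the notation $P_k$ and $z_w$ of Lemma~\ref{lem:min}. By \eqref{eq:sens}, $|z_w-a_w(x)|\le\eps$ for every word $w$. So for $k\in I$,
\[
P_k\ge z_{\{k\}}>b-\eps\ge b/2 .
\]
Lemma~\ref{lem:min} now gives $z_w\ge\frac b4(z_{w^-}-\theta)$ for every nonempty initial segment $w$ of $I$. By induction on $|w|$, we get $z_w\ge(b/4)^{|w|}-\theta$. Therefore $z_I\ge3\theta$ and $a_I(x)\ge2\theta$. This contradicts Lemma~\ref{lem:hidden}.

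\textbf{Conclusion.}
Lemma~\ref{lem:phase} gives a run with outputs $x^k$ such that $a_k(x^k)\le b$ for $k=1,\dots,t$. Extend it to a run that is fair outside $\emptyset$, so that all clients output. By agreement, every output $x$ has $a_k(x)\le b+\eps$ for all $k$. For any witness $p$ of $x$, Lemma~\ref{lem:min} then gives
\[
\tfrac13P_k\le\tfrac12P_k(1-\theta)\le z_{\{k\}}\le b+2\eps\le2b .
\]
Thus $P_k\le6b<\beta$ for every group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:waitfree}]
\textbf{Part (a).}
Give client $1$ the objective $f$, and give every other client
\[
g(x):=\tfrac12\norm{x-y}^2-\langle\nabla f(y),x\rangle .
\]
The condition on $y$ says that $g\in\mathcal F_L$. Put $\phi_\lambda:=\lambda f+(1-\lambda)g$. Since $\nabla g(y)=-\nabla f(y)$, the minimizer of $\phi_{1/2}$ is $y$.

Apply Lemma~\ref{lem:phase} with $t=n-1$, $A_1=\{2,\dots,n\}$ and $A_2=\{1\}$. The condition $|A_2|\le t-1$ holds because $n\ge3$. Let $1\in\Gamma(x)$ if $\norm{\nabla\phi_\lambda(x)}\le\eps$ for some $\lambda\in[\frac12,1]$. Let $2\in\Gamma(x)$ if this holds for some $\lambda\in[0,\frac12]$. Let $x$ be an output of a phased run with label set $I$.
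\begin{itemize}[itemsep=1pt]
\item If $I=\{1\}$, only client $1$ takes steps. The run is also a run of the instance in which everyone holds $f$. So $\norm{\nabla f(x)}\le\eps$ and $1\in\Gamma(x)$.
\item If $I=\{2\}$, client $1$ takes no step. The run is also a run of the instance in which everyone holds $g$. So $\norm{\nabla g(x)}\le\eps$ and $2\in\Gamma(x)$.
\item If $I=\{1,2\}$, any witness of $x$ shows that $\Gamma(x)\ne\emptyset$.
\end{itemize}
We obtain a phased run with outputs $x^1,x^2$, and numbers $\lambda_1\ge\frac12\ge\lambda_2$, such that $\norm{\nabla\phi_{\lambda_k}(x^k)}\le\eps$ for $k=1,2$. Agreement and smoothness give $\norm{\nabla\phi_{\lambda_2}(x^1)}\le(1+L)\eps$. Since $\nabla\phi_\lambda(x^1)$ is affine in $\lambda$, we get $\norm{\nabla\phi_{1/2}(x^1)}\le(1+L)\eps$. Hence
\[
\norm{x^1-y}\le(1+L)\eps .
\]

In a phased run, all reads of client $1$ precede every event of the other clients. Its writes are therefore a prefix of its solo transcript. So the same schedule produces the same writes and outputs when $f$ is replaced by $\tilde f$. Stationarity for that instance gives a $\lambda\in[0,1]$ with
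\[
\norm{\lambda\nabla\tilde f(x^1)+(1-\lambda)\nabla g(x^1)}\le\eps .
\]
Replacing $x^1$ by $y$ adds at most $L(1+L)\eps$. Since $\nabla g(y)=-\nabla f(y)$, this proves (a).

\textbf{Part (b).}
An $\eps$-learner for $\mathcal F_L$ is also one for $\mathcal F_3$, so take $L=3$. The bound in (a) is then $13\eps$. Let $f(x)=\norm x^2$ and $r:=1300\,\eps<1/6$. Fix $y$ with $\frac16\le\norm y\le\frac13$, and note that $\norm{y+\nabla f(y)}\le1$. Suppose that no query of the solo run is within distance $r$ of $y$. Take a unit vector $e\perp y$ and set
\[
\psi(z):=\langle e,z\rangle\,(1-\norm z^2)_+^3,\qquad \tilde f(x):=f(x)+\frac{r^2}{24}\,\psi\Big(\frac{x-y}{r}\Big).
\]
For $s=\norm z^2\le1$, the Hessian of $\psi$ is
\[
-6(1-s)^2\big(ez^\top+ze^\top+\langle e,z\rangle I\big)+24(1-s)\langle e,z\rangle zz^\top ,
\]
whose norm is at most $18+6=24$. The perturbation also vanishes near $0$. Thus $\tilde f\in\mathcal F_3$, and $\tilde f$ has the same solo transcript as $f$. However,
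\[
\lambda\nabla\tilde f(y)-(1-\lambda)\nabla f(y)=2(2\lambda-1)\,y+\frac{\lambda r}{24}\,e .
\]
This has norm at least $r/96>13\eps$ if $\lambda\ge\frac14$, and at least $\frac16>13\eps$ if $\lambda<\frac14$. That contradicts (a).

So the balls of radius $r$ around the queries cover the shell $\frac16\le\norm y\le\frac13$. Comparing volumes, the number of queries is at least $(3^{-d}-6^{-d})\,r^{-d}\ge(6r)^{-d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Use $\delta$, $T$ and $R$ from Section~\ref{sec:algo}.

(a) Create one job $\pi^S$ for each set $S$ of $n-t$ clients. Clients answer pending requests until they see a completed job. This happens, because some such $S$ contains no crashed client. Each client then proposes a completed job to the consensus instance and outputs the result of the decided one. The number of steps outside the consensus is bounded in terms of $n$ and $T$.

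(b) Fix a $\delta$-net of the unit ball with at most $(3/\delta)^d$ points. Each client publishes the table of its gradients on the net. It waits until it sees at least $n-t$ complete tables, and lets $C$ be the set of their owners. It then writes $\pi^C$ and performs line 7 of \core{}, obtaining $v$. The sets $C$ are nested, so $v_i\ge\pi_i$ on the smallest of them.

All tables in the support of $v$ are visible. The client outputs the net point $x$ that minimizes $\norm{\nabla f_v(x)}$, and this minimum is at most $L\delta\le\eps$. By Lemma~\ref{lem:avg} and \eqref{eq:sens}, two outputs differ by at most $2L\delta+(L+1)\delta\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
Let $g$ be the even function with $g(0)=0$, $g'(x)=-x$ on $[-1,1]$ and $g'(x)=x-2$ on $[1,\infty)$. Put $g_a(x):=g(x)-ax$. Choose $h\le\zeta$ such that $3/(2h)$ is an integer.

For $a\in\{-\frac32,-\frac32+h,\dots,-h\}$, consider the instances in which each client holds $g_a$ or $g_{a+h}$. Any output $x$ has $g'(x)\le a+h+\eps\le\frac18$, so $x\notin(-\frac32,-\frac12)$. By agreement, all outputs of a run lie on the same side of $-1$. By the consensus fact of Appendix~\ref{app:facts}, this side is the same in all runs of all these instances.

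When everyone holds $g_{-3/2}$, outputs have $g'(x)<-1$, so $x<-3$. Passing from each $a$ to the next, we find that all outputs are below $-1$ when everyone holds $g$. The mirror argument shows that they are all above $1$, a contradiction.
\end{proof}

\section{Additional Lemmas}\label{app:lemmas}

The first three lemmas concern \core{}.

\begin{lemma}\label{lem:safe}
In any run, election $c$ elects at most one set. That set has $n-c$ members and is finished before it is published.
\end{lemma}

\begin{lemma}\label{lem:live}
Let $N:=2(nJT+3n+4)$. In any run, at most $nN^{t+1}$ reads occur while no elected set is published. If the run is fair outside at most $t$ clients, an elected set is published.
\end{lemma}

\begin{lemma}\label{lem:avg}
All level-$R$ vectors of a run lie in the convex hull of its level-$0$ vectors, and any two are within $\delta$ in $\ell_1$.
\end{lemma}

The other two concern the instance \eqref{eq:hard}.

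\begin{lemma}\label{lem:hidden}
In case (a) or (b) of Theorem~\ref{thm:lower}, the vectors $u_w$ can be chosen so that $|a_I(x)|\le\theta/2$ for every output $x$ of every phased run with label set $I$.
\end{lemma}

\begin{lemma}\label{lem:min}
For an influence vector $p$, let $P_k:=\sum_{i\in A_k}p_i$ and $z_w:=a_w(x^*(p))$, with $z_\emptyset=1$. For every word $w$, with $k=\max w$,
\[
z_w\ge0,\qquad z_w\ge\tfrac12P_k(z_{w^-}-\theta),\qquad z_{\{k\}}\le P_k .
\]
\end{lemma}

\section{Lemma Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We build a protocol for $m$ \emph{simulators} and apply the set agreement fact. It is the Borowsky--Gafni simulation with one extra rule, which freezes $A_k$ in phase $k$.

\textbf{The protocol.}
The simulators share a memory that they read by snapshots. In it they \emph{record} numbered writes of clients. The \emph{simulated registers} consist of the highest-numbered recorded write of each client. For each client $j$ and each $r\ge1$, there is a safe agreement object $O_{j,r}$ for the result of the $r$-th read of $j$.

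A simulator first announces its own index. The \emph{phase} at any moment is the largest index announced so far. The simulator then cycles through the clients. For client $j$, let $r$ be the first read whose result it has not yet obtained. It polls $O_{j,r}$ and proceeds as follows.
\begin{itemize}[itemsep=1pt]
\item If the poll returns a value, it computes the $r$-th write of $j$ and records it. If this write contains an output $x$, it decides an announced index in $\Gamma(x)$ and stops.
\item Otherwise, if it has not yet proposed to $O_{j,r}$, it takes a snapshot. Let $k$ be the phase in this snapshot. If $j\notin A_k$ and the simulated registers enable the read, it proposes their contents to $O_{j,r}$.
\end{itemize}

\textbf{The simulated run is phased.}
Place each write at the moment it is first recorded. Place each read whose object has returned a value at the moment of the snapshot that produced that value. The proposer had already recorded the previous write of the client, and the next write is recorded only after the value is returned. So each client's events are in the right order. Each read is enabled and returns the registers at its moment. Hence these events form a run.

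No client of $A_k$ reads while the phase is $k$, and the phase never decreases. So every finite prefix is phased, and its labels are indices announced by its end. By the hypothesis on $\Gamma$, a simulator that finds an output always has an index to decide.

\textbf{Every simulator that keeps running decides.}
Suppose that some simulator takes infinitely many steps without deciding. Let $k$ be the final phase. Only simulators $1,\dots,k$ ever take a step, so at most $k-1$ of them stop in the middle of a proposal. Call a client \emph{blocked} if this happens in one of its objects. Let $F$ consist of $A_k$ and the blocked clients. Then
\[
|F|\le(t-k+1)+(k-1)=t .
\]
For $j\notin F$, each object $O_{j,r}$ that receives a proposal eventually returns a value to every poll. So the running simulator eventually obtains each read of $j$ and records the following write. If the next read of $j$ were enabled from some point on, the simulator would propose to its object, and the read would occur. Thus the run is fair outside $F$. Since $t<n$, some client outside $F$ outputs. The running simulator finds this output and decides, a contradiction.

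\textbf{Conclusion.}
By the set agreement fact, there is an execution in which all $m$ indices are decided. The outputs behind these decisions belong to one phased run.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Every voted set is copied from an earlier vote, or is a set $S_c$ that was finished at the voter's read. This gives the second claim.

Suppose that ballot $b$ elects $V$. We show by induction on $b'>b$ that a vote with ballot $b'$ is for $V$. The (E3) read of $b$ did not see $b'$, so $b'$ was published after the vote $(b,V)$. The (E2) read of $b'$ therefore sees that vote. It sees no ballot above $b'$, so the largest visible vote has a ballot in $[b,b')$. By induction, that vote is for $V$. An attempt elects the set for which it voted, so all elected sets are equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:live}]
Consider the period before any elected set is published.

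\textbf{Rounds.}
Stamps never decrease and never exceed $\rho+1$, so $\rho$ grows by one at a time. A client that reads in round $a$ next writes the stamp $a+1$, so it reads at most once in that round. Round $a$ ends when $n-t$ clients have stamp $a+1$, and each of them has read in round $a$. For the first claim, it suffices to show that $N^{t+1}$ rounds cannot be completed. Suppose that they are.

\textbf{A steady window.}
A \emph{window} is an interval of rounds, and its \emph{active set} is the set of clients that read in it. Active sets have at least $n-t$ members. Split the window of $N^{t+1}$ rounds into $N$ equal parts. If some part has a strictly smaller active set than the whole, pass to that part and repeat. This can happen at most $t$ times. We reach a window whose $N$ equal parts all have the same active set $S$ as the window itself. Let $c:=n-|S|\le t$.

Group the parts into $N/2$ consecutive pairs. Each member of $S$ reads in both parts of a pair, so it performs a whole step inside the pair.

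\textbf{Election $c$ succeeds.}
Let $a$ be the first round of the window. Clients outside $S$ have stamps at most $a$ throughout the window. After the first pair, the members of $S$ have stamps above $a$. From then on $S_c=S$.

If $S$ is unfinished at the start of a pair, one of its members has a pending request. A new gradient is then published during that pair. There are at most $nJT$ requests in all, so $S$ is finished after $nJT$ further pairs.

From then on, every step of $\min S$ performs an operation in election $c$, and no new step of another client does. Each other client has at most one write outstanding, so at most $n-1$ more ballots of other clients appear. An attempt of $\min S$ that is already under way ends within two steps. Each later failed attempt is caused by a different one of those ballots. So $\min S$ publishes an elected set within $3n+2$ further pairs. We have used $nJT+3n+3\le N/2$ pairs, a contradiction.

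\textbf{No deadlock.}
Suppose that a run is fair outside $F$, with $|F|\le t$, and has no elected set. By the first claim it is finite, so it ends with no client outside $F$ enabled. These clients, at least $n-t$ in number, then have stamps above $\rho$. This contradicts the definition of $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The first claim is immediate. For the second, let $v^*$ be the first level-$(r-1)$ vector to be published. A client reads after writing its own level-$(r-1)$ vector, so it sees $v^*$. Its level-$r$ vector therefore equals $\frac1nv^*+(1-\frac1n)v'$, with $v'$ in the convex hull of level $r-1$. So each level shrinks the $\ell_1$ diameter by a factor $1-1/n$. Finally, $2(1-1/n)^R\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
\textbf{Known words.}
A \emph{schedule} is a finite sequence of client indices, which gives the order of events. Along a schedule, attach to each client and each register a set of \emph{known} words. Initially each set is $\{\emptyset\}$. At a read by client $i$, let $\mathcal K$ be the union of its own set and the sets of all registers. Its new set is
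\[
\mathcal K^+:=\mathcal K\cup\{w:\ \max w=k,\ w^-\in\mathcal K\}\quad\text{if }i\in A_k,\qquad \mathcal K^+:=\mathcal K\quad\text{if }i\notin A .
\]
A write copies the client's set to its register. These sets depend only on the schedule, and they are closed under taking parents.

In a phased run with label set $I=\{k_1<\dots<k_r\}$, the word $I$ is never known. To see this, let $I_l:=\{k_1,\dots,k_l\}$. We show by induction that $I_l$ is in no set at the end of the $l$-th segment. It is in no set at the start of that segment. For $l=1$ this is clear, and for $l>1$ it holds because its parent $I_{l-1}$ is in no set. Only a read by a client of $A_{k_l}$ can introduce $I_l$, and the segment has no such read.

It therefore suffices to choose the $u_w$ so that, in every run, each output $x$ has $|a_w(x)|\le\theta/2$ for all words $w$ outside its client's set.

\textbf{Case (b).}
Take any orthonormal vectors. Suppose that a query $x$ lies in the span of the $u_w$ with $w\in\mathcal K$. A term of \eqref{eq:hard} with $w^-\notin\mathcal K$ also has $w\notin\mathcal K$, so it is inactive at $x$. The gradient thus lies in the span of the $u_w$ with $w\in\mathcal K^+$. By induction along the run, every query and output lies in the span of the directions known to its client. So $a_w(x)=0$ for the other words.

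\textbf{Case (a).}
Let $D:=\lfloor d/2^t\rfloor$, and give each word its own block of $D$ coordinates. Draw the $u_w$ independently, each uniform on $\{\pm D^{-1/2}\}^D$ in its block. They are orthonormal.

For each schedule define an \emph{ideal run}. It follows the schedule whether or not reads are enabled. It answers each query from \eqref{eq:hard} with the terms satisfying $w^-\notin\mathcal K$ deleted. On histories that cannot really occur, extend the algorithm arbitrarily, keeping queries and outputs in the unit ball. By induction, an ideal query depends only on the directions in $\mathcal K$, and an ideal output only on those in $\mathcal K^+$.

If $x$ is such a point and $w$ is outside the corresponding set, then $u_w$ is independent of $x$. Hoeffding's inequality gives
\[
\Pr\big[\,|a_w(x)|>\theta/2\,\big]\le2e^{-D\theta^2/8}.
\]
There are at most $n^{2Q+1}$ schedules of length at most $2Q$. The last event of each contributes at most two points, and there are fewer than $2^t$ words. The probability that any of these bounds fails is at most
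\[
2^{t+2}\,n^{2Q+1}e^{-D\theta^2/8}\le n^{2Q+t+3}e^{-D\theta^2/8}<1 .
\]
Fix directions for which none fails. At an ideal query $x$, each deleted term has $w^-\notin\mathcal K$ and $w\notin\mathcal K$, so $a_{w^-}(x)-a_w(x)-\theta\le0$. Its value and gradient at $x$ vanish. The ideal answers are therefore the true ones. Every true run has at most $2Q$ events, so by induction it coincides with the ideal run of its schedule. This proves the required bound for its outputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
We have $f_p(x)=\frac12\norm x^2+\frac12\sum_wP_{\max w}\,(a_{w^-}(x)-a_w(x)-\theta)_+^2$. For real $s$ and $s'$,
\[
(s_+-s'_+-\theta)_+\le(s-s'-\theta)_+ .
\]
So replacing each coordinate $a_w(x)$ by its positive part does not increase $f_p$. The minimizer is unique, so $z_w\ge0$.

Let $T_w:=(z_{w^-}-z_w-\theta)_+$. Stationarity in the direction $u_w$ reads
\[
z_w=P_kT_w-\sum_{l>k}P_l\,T_{w\cup\{l\}} .
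\]
For $w=\{k\}$ this gives $z_{\{k\}}\le P_kT_{\{k\}}\le P_k$. In general, $T_{w\cup\{l\}}\le z_w$ and $T_w\ge z_{w^-}-z_w-\theta$. Hence
\[
2z_w\ge\Big(1+\sum_{l\ge k}P_l\Big)z_w\ge P_k(z_{w^-}-\theta). \qedhere
\]
\end{proof}

\end{document}
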